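# How many records identify the independent blocks of a Gaussian or linear time series with arbitrary memory?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the independent blocks of the marginal distribution of a stationary time series, in fixed dimension, when nothing is known about its memory. The series may be any ergodic Gaussian process, any linear process with square summable coefficients and iid innovations with a fourth moment, or an independent sum of the two. Given $k$ independent records, let $\nu=k$ if the mean is known and $\nu=k-1$ otherwise. We prove that $\nu$ determines what is possible over this class. If $\nu=0$, no estimator is consistent. If $\nu=1$, there is an estimator that is consistent in probability, but none is consistent almost surely. If $\nu\ge2$, the blocks can be recovered eventually almost surely. One penalized criterion, with a penalty computed from the maximum of the periodogram, attains both positive results. The last threshold arises because Brownian motion hits points on the line and not in the plane. The same trichotomy holds for the graph of a Gaussian graphical model.

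**Keywords:** Model selection, data-driven penalty, long memory, strong consistency, periodogram.

**MSC:** 62M10; 62M15; 60G10; 60G15

## 1 Introduction

Suppose that the flow of a river is measured at $d$ gauges, and write $\mathbf X^{(t)}\in\mathbb R^d$ for the measurements at time $t$. A dam may make the flows above it independent of the simultaneous flows below it. The stationary distribution $F$ then factorizes, and one would like to find all such points from the data. River flows are persistent (Hurst, 1951), to a degree that is not known in advance. Persistence creates apparent dependence between gauges, so a procedure has to decide how much of the observed dependence to discount.

Leonardi et al. (2021) estimate the set $U^*(F)$ of points of independence by a penalized criterion. Their estimator is eventually almost surely correct if the error in the distribution function is at most $a_n$ and the penalty satisfies $a_n\ll\lambda_n\to0$. They supply $a_n$ for iid data and for finite alphabet processes with exponential mixing. They leave open the choice of the penalty, the extension to dependent Gaussian and other continuous processes, and the identification of graphs. These questions share an obstacle: the ergodic theorem has no rate (Krengel, 1978). We therefore ask whether the data can reveal their own rate.

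We answer this for all ergodic Gaussian processes and all linear processes with square summable coefficients and iid innovations with a fourth moment. No mixing condition or rate of decay is imposed. The answer depends on the number of independent records, each of length $n\to\infty$. The best attainable consistency over the class is as follows.

| | One record | Two records | Three or more |
|---|---|---|---|
| Mean unknown | none | in probability only | almost sure |
| Mean known | in probability only | almost sure | almost sure |

The mechanism is the following. The estimation error is controlled by the largest spectral mass in a band of width of order $1/n$. Such a mass shows up as a peak of the periodogram, unless its random amplitude happens to be close to zero. As $n$ grows, this amplitude moves approximately like a time-changed Brownian motion. At frequency zero, the dimension of that motion is the number of records, less one if the mean is unknown. In dimension one the amplitude is rarely small at a given time, but it returns to zero. In dimension two it never reaches zero.

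The empirical distribution of a long memory process has been studied under regularly varying covariances or coefficients by Dehling and Taqqu (1989) and Ho and Hsing (1996). Resampling can calibrate inference in long memory models, as in Hall et al. (1998) and, for covariance matrices and Gaussian graphs, in Zhai, Kolar and Wu (2026) and Zhai, Zhong and Wu (2026). These methods rest on approximations to the sampling distribution of the estimator, which we do not need. In the negative direction, it is well known that spectral mass near zero can imitate a change of mean; see Preinerstorfer and Pötscher (2016). The first entry of the table is an instance of that phenomenon.

Decisions with finitely many errors were studied by Cover (1973) and Dembo and Peres (1994) for iid data, and by Nobel (2006) and Ryabko (2010) for ergodic data. Yao (2026) and Yao and Zhou (2026) study when independence of two *entire processes* can be tested consistently. The test in the latter work shifts one series against the other, following Harris (2020). This does not apply to $U^*(F)$, because blocks that are independent at equal times may be dependent at other lags. To our knowledge, neither a data-driven error bound over the present class nor the thresholds in the table have appeared before. The table also gives a negative answer to a question of Nobel (2006), recalled by Ryabko (2017): for ergodic hypotheses, does the existence of a weakly consistent test imply that of a strongly consistent one?

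Section 2 defines the estimator and states the positive results. Section 3 contains the impossibility results. Sections 4 and 5 give examples and a discussion, and all proofs are in Section 6.

## 2 Block estimator with a data-driven penalty

Let $\mathcal L$ be the class of nonconstant processes of the form

$$\mathbf X^{(t)}=\mu+\xi_t+\sum_{i\in\mathbb Z}A_{t-i}\,\varepsilon_i,\qquad \sum_{i\in\mathbb Z}\|A_i\|^2<\infty. \tag{1}$$

Here $\xi$ is a centered stationary ergodic Gaussian process in $\mathbb R^d$. The $\varepsilon_i$ are iid vectors of any finite dimension, independent of $\xi$, with mean zero, identity covariance and $\mathbb E\|\varepsilon_i\|^4<\infty$. Either random term may be absent. All norms are Euclidean.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $|\theta|$ for the distance from $\theta$ to $0$. Let $\sigma_u$ be the spectral measure of the $u$th centered coordinate, and set $\sigma=\sigma_1+\dots+\sigma_d$. An ergodic Gaussian process has no spectral atoms (Maruyama, 1949), and a linear process has a spectral density. Hence

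$$q_m=\sup_{\omega\in\mathbb T}\sigma\{\theta:|\theta-\omega|\le2^{-m}\}\ \downarrow\ 0. \tag{2}$$

This convergence can be arbitrarily slow.

Let $F$ be the distribution function of $\mathbf X^{(0)}=(X_1,\dots,X_d)$. The target $U^*=U^*(F)$ is the set of $u<d$ for which $(X_1,\dots,X_u)$ and $(X_{u+1},\dots,X_d)$ are independent. For $U\subseteq\{1,\dots,d-1\}$, let $F_U$ be the product of the marginals of $F$ over the blocks obtained by cutting after each point of $U$. Following Leonardi et al. (2021), put

$$\ell(U,F)=\sup_{\mathbf x}|F_U(\mathbf x)-F(\mathbf x)|.$$

Then $\ell(U,F)=0$ if and only if $U\subseteq U^*(F)$.

We observe $k$ independent copies $\{\mathbf X^{(t,r)}:1\le t\le n\}$, $r=1,\dots,k$, called records. The number $k$ is fixed. Throughout, $m=\lfloor\log_2n\rfloor\ge1$ and $N=2^m$. With $\Phi$ the standard normal distribution function, define

$$\widehat G_n(\mathbf x)=\frac1{kN}\sum_{r=1}^k\sum_{t=1}^N\prod_{u=1}^d\Phi\big(x_u-\arctan X_u^{(t,r)}\big).$$

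Its expectation $G=G_F$ is the distribution function of $(\arctan X_u)_{u\le d}$ plus an independent standard Gaussian vector. Since $\arctan$ is injective and the Gaussian characteristic function is a nonvanishing product, $U^*(G)=U^*(F)$. Denote the estimation error by

$$e_m=\sup_{\mathbf x}|\widehat G_n(\mathbf x)-G(\mathbf x)|.$$

The penalty is computed from $\nu$ centered series. If $\mu$ is known, take $\nu=k$ and $\mathbf Y^{(t,r)}=\mathbf X^{(t,r)}-\mu$. Otherwise take $\nu=k-1$ and

$$\mathbf Y^{(t,r)}=\frac{\mathbf X^{(t,1)}+\dots+\mathbf X^{(t,r)}-r\,\mathbf X^{(t,r+1)}}{\sqrt{r(r+1)}},\qquad 1\le r\le\nu.$$

For $\nu\ge1$, stack these series into $\mathbf Y^{(t)}\in\mathbb R^{d\nu}$ and let

$$D_m(\theta)=2^{-m}\sum_{t=1}^{2^m}\mathbf Y^{(t)}e^{-\mathrm it\theta},\qquad W_m=\sup_\theta\|D_m(\theta)\|,\qquad s_m=\frac1m+\max_{m/2\le l\le m}W_l.$$

Thus $NW_m^2$ is the maximum of the periodogram. Our penalty is

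$$\widehat\lambda_n=\min\Big\{m^2W_m,\ \frac1{\log(2+1/s_m)}\Big\}. \tag{3}$$

The first result says that this statistic tends to zero and dominates the unobservable error. A ratio with denominator zero is read as infinite.

**Theorem 1** *Let the process belong to $\mathcal L$ and let $\nu\ge1$.*

*(a) $\widehat\lambda_n\to0$ almost surely, and $\widehat\lambda_n=O_P(m^{5/2}\sqrt{q_m})$.*

*(b) $e_m/\widehat\lambda_n\to0$ in probability.*

*(c) If $\nu\ge2$, then $e_m/\widehat\lambda_n\to0$ almost surely. The same holds for $\nu=1$ provided that*

$$\sigma\{\theta:|\sin\theta|\le h\}=O\big((\log\log(1/h))^{-3}\big)\quad\text{as }h\downarrow0. \tag{4}$$

We insert this penalty in the criterion of Leonardi et al. (2021):

$$\mathrm{PL}(U)=\ell(U,\widehat G_n)+\frac{\widehat\lambda_n}{|U|+1},\qquad \widehat U_n\in\underset{U\subseteq\{1,\dots,d-1\}}{\arg\min}\ \mathrm{PL}(U). \tag{5}$$

**Theorem 2** *Let the process belong to $\mathcal L$. If $\nu\ge1$, then $\mathbb P(\widehat U_n=U^*)\to1$. If $\nu\ge2$, or if $\nu=1$ and (4) holds, then $\widehat U_n=U^*$ eventually almost surely.*

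**Remark 3** Condition (4) concerns only the frequencies $0$ and $\pi$, where Fourier coefficients are real. The spectrum is unrestricted elsewhere. The supremum defining $W_m$ may be replaced by a maximum over $8N$ equally spaced frequencies, which the fast Fourier transform computes. By (9) below, this changes the penalty by at most a factor of two.

The same penalty solves other selection problems. The next statement uses the topological condition of Dembo and Peres (1994) for iid data.

**Corollary 4** *Let $\psi$ map a family $\mathcal F$ of distributions on $\mathbb R^d$ into a countable set. Suppose that each level set of $\psi$ is a countable union of sets that are closed in $\mathcal F$ for weak convergence. If $\nu\ge1$, there is an estimator of $\psi(F)$ with the consistency properties of Theorem 2 for every process in $\mathcal L$ with $F\in\mathcal F$. In particular, this applies to the conditional independence graph of a nonsingular Gaussian $F$.*

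## 3 Necessity of the number of records

Let $\mathcal G\subset\mathcal L$ consist of the stationary Gaussian processes that have a spectral density and a nonsingular marginal covariance. When the mean is known, we take it to be zero. The next result applies to all estimators, whatever their form.

**Theorem 5** *Let $d\ge2$.*

*(a) If $\nu=0$, no estimator of $U^*$ is consistent in probability for every process in $\mathcal G$.*

*(b) If $\nu=1$, no estimator equals $U^*$ eventually almost surely for every process in $\mathcal G$.*

*Both statements also hold for the conditional independence graph of $F$.*

Theorems 2 and 5 establish the table in the Introduction. Their proofs also separate the two notions of consistency for a one-dimensional hypothesis.

**Corollary 6** *Consider one record of a real, centered, stationary ergodic Gaussian process with positive variance. The hypothesis that the variance equals $2$ has a test that is consistent in probability against its complement. It has no test that makes finitely many errors almost surely for every such process.*

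The structure in (1) cannot be replaced by a qualitative mixing assumption, however many records are available. The following statement is in the spirit of Ryabko (2010).

**Proposition 7** *Fix any $k\ge1$. No estimator based on $k$ records is consistent in probability for $U^*$ over all centered stationary $\beta$-mixing processes with values in $\{-1,1\}^2$.*

## 4 Examples

**Short memory.** If $\sigma$ has a bounded density, then $q_m=O(1/n)$ and $\widehat\lambda_n=O_P(n^{-1/2}\log^{5/2}n)$. This covers stable VARMA models whose iid innovations have a fourth moment. The penalty is then of smaller order than the deterministic choices $n^{-\gamma}$, $\gamma<1/2$, used by Leonardi et al. (2021).

**Fractional memory.** If the density of $\sigma$ is $O(|\theta|^{1-2H})$ with $1/2<H<1$, then $\widehat\lambda_n=O_P(n^{H-1}\log^{5/2}n)$. No estimate of $H$ is used. The power $n^{H-1}$ is the classical order of the error of the empirical distribution in fractional models (Dehling and Taqqu, 1989). In this example and the previous one, (4) holds, so one record with known mean gives almost sure recovery.

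**Superposed autoregressions.** A Gaussian process with covariances $\sum_i v_i\rho_i^{|h|}$, where $v_i\ge0$, $\sum_i v_i<\infty$ and $\rho_i\uparrow1$, can have arbitrarily slow decay. Theorem 2 still applies. These are the processes used to prove Theorem 5.

## 5 Discussion

For the Gaussian and linear processes in (1), prior knowledge of a rate of convergence can be replaced by a statistic. A known mean or a second record suffices for consistency in probability, and one further record gives almost sure consistency. Neither requirement can be lowered over the whole class. Since $(\mathbf X^{(t)},\dots,\mathbf X^{(t+p)})$ is again of the form (1), Corollary 4 also covers structures involving a fixed number of lags.

The results are asymptotic and concern fixed $d$. We have not optimized the logarithmic factors in (3) or studied the finite sample behavior of (5). We do not know how far the fourth moment assumption can be weakened, or whether the trichotomy persists when each coordinate is observed through an unknown increasing transformation.

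## 6 Proofs of theoretical results

Constants $C,c>0$ may depend on the process and on $k$. They do not depend on the sample size or on any frequency. We use the following standard facts.

* *Efron–Stein and Gaussian Poincaré inequalities* (Boucheron et al., 2013, Chapter 3). The variance of a square integrable function of countably many independent elements is at most the sum of its expected variances in each element, the others being fixed. For a Gaussian vector $Z$ with covariance $\Gamma$, $\operatorname{Var}f(Z)\le\mathbb E[\nabla f(Z)^\top\Gamma\nabla f(Z)]$.
* *Dominated ergodic theorem* (Krengel, 1985, Section 1.6). For a stationary sequence $Z_i\ge0$, $\mathbb E\sup_n(n^{-1}\sum_{i\le n}Z_i)^2\le4\mathbb EZ_1^2$.
* *Berry–Esseen and Fuk–Nagaev inequalities* (for the latter, see Nagaev, 1979). Let $S=\sum_iZ_i$ have independent centered terms and variance $s^2>0$. Then
$$\sup_x|\mathbb P(S\le sx)-\Phi(x)|\le Cs^{-3}\sum_i\mathbb E|Z_i|^3,\qquad \mathbb P(|S|>x)\le Cx^{-4}\sum_i\mathbb EZ_i^4+2e^{-cx^2/s^2}.$$
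A Gaussian term may be omitted from the moment sums, since it can be split into arbitrarily small independent pieces.
* *Planar Brownian motion* (Mörters and Peres, 2010, Section 3.2). Started at radius $x\in[a,b]$, it reaches radius $a$ before radius $b$ with probability $\log(b/x)/\log(b/a)$.

Averaging over $\omega$ in (2) gives $q_m\ge c2^{-m}$. The stacked process $\mathbf Y$ is itself of the form (1), with mean zero and total spectral measure $\nu\sigma$. Its $\nu$ component series are uncorrelated at all lags, and each has the covariances of $\mathbf X$.

The kernel $K_l(\theta)=2^{-l}\sum_{t=1}^{2^l}e^{\mathrm it\theta}$ satisfies

$$|K_l(\theta)-1|\le2^l|\theta|,\qquad |K_l(\theta)|\le\min\Big\{1,\frac{\pi}{2^l|\theta|}\Big\},\qquad |K_l(\theta)|\ge\frac2\pi\ \text{ if }|\theta|\le2^{-l}. \tag{6}$$

Finally, let $l_j=\min\{m\ge1:q_m\le2^{-j}\}$. These numbers are finite and tend to infinity.

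**Lemma 8** *We have $\mathbb Ee_m^2\le Cq_m$. Moreover, $e_m=O(\sqrt{q_m}\log(1/q_m))$ almost surely.*

**Proof:** We first show that, for all $v_1,\dots,v_N\in\mathbb R^d$,

$$\mathcal Q(v):=\operatorname{Var}\sum_{t=1}^N\langle v_t,\mathbf X^{(t)}\rangle\le CNq_m\sum_{t=1}^N\|v_t\|^2. \tag{7}$$

We use the large sieve argument of Gallagher (1967). It suffices to treat one coordinate $u$ and scalar $v_t$. Put $p(\theta)=\sum_tv_te^{\mathrm it\theta}$ and $h=|p|^2$. On the arc $I$ of radius $1/N$ around $\theta$,

$$h(\theta)\le\frac N2\int_Ih+\int_I|h'|.$$

Integrate against $\sigma_u$, and use Fubini's theorem and $\|p'\|_2\le N\|p\|_2$. This gives $\int h\,d\sigma_u\le5\pi Nq_m\sum_tv_t^2$, which proves (7).

Now let $f$ be a bounded smooth function whose gradient and Hessian have norm at most $M$. Put $S=N^{-1}\sum_{t\le N}f(\mathbf X^{(t)})$ and $v_t=N^{-1}\nabla f(\mathbf X^{(t)})$. As a function of $\varepsilon_i$, the variable $S$ has gradient $g_i=\sum_tA_{t-i}^\top v_t$. Its Hessian has norm at most $Mb_i$, where $b_i=N^{-1}\sum_{t\le N}\|A_{t-i}\|^2$.

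Let $S_i^0$ and $g_i^0$ be the values of $S$ and $g_i$ when $\varepsilon_i$ is set to zero. Then

$$|S-S_i^0-\langle g_i^0,\varepsilon_i\rangle|\le\tfrac12Mb_i\|\varepsilon_i\|^2,\qquad \|g_i-g_i^0\|\le Mb_i\|\varepsilon_i\|.$$

Since $g_i^0$ is independent of $\varepsilon_i$, the expected variance of $S$ in $\varepsilon_i$ is at most

$$\mathbb E(S-S_i^0)^2\le4\mathbb E\|g_i\|^2+CM^2b_i^2.$$

The expected variance of $S$ in $\xi$ is at most $\mathbb E[v^\top\Gamma v]$, where $\Gamma$ is the covariance of $(\xi_1,\dots,\xi_N)$. The quadratic form in (7), evaluated at the random vector $v$, equals $v^\top\Gamma v+\sum_i\|g_i\|^2$. Also $\sum_ib_i^2\le(\max_ib_i)\sum_ib_i\le C/N$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}S\le4\,\mathbb E\mathcal Q(v)+CM^2/N\le CM^2q_m.$$

Apply this to $f_{\mathbf x}(\mathbf y)=\prod_u\Phi'(x_u-\arctan y_u)$, for which we may take $M=Ce^{-\|\mathbf x\|^2/4}$. The density of $\widehat G_n-G$ at $\mathbf x$ is the centered sample average of $f_{\mathbf x}$, and $e_m$ is at most the $L^1$ norm of this density. Minkowski's integral inequality yields $\mathbb Ee_m^2\le Cq_m$.

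For $m\ge l$, split the sample into consecutive stretches of length $2^l$. Then $e_m$ is at most the average of the corresponding shifted copies of $e_l$. The dominated ergodic theorem gives $\mathbb E\sup_{m\ge l}e_m^2\le Cq_l$, and so

$$\mathbb P\Big(\sup_{m\ge l_j}e_m>j2^{-j/2}\Big)\le Cj^{-2}.$$

Apply the Borel–Cantelli lemma and, for each large $m$, choose $j$ with $2^{-j-1}<q_m\le2^{-j}$. □

**Lemma 9** *Let $\nu\ge1$. Then $W_m\to0$ almost surely, $W_m=O_P(\sqrt{mq_m})$, and*

$$\mathbb P(W_m\le x\sqrt{q_m})\le C(x+m2^{-m/2})\qquad\text{for all }x>0. \tag{8}$$

**Proof:** Here $A_i$ and $\varepsilon_i$ denote the coefficients and innovations of $\mathbf Y$. Let $\widehat A(\omega)=\sum_iA_ie^{-\mathrm ii\omega}$, defined in $L^2$. The coefficient of $\varepsilon_i$ in $D_m(\theta)$ is

$$\frac1{2\pi}\int_{\mathbb T}\widehat A(\omega)e^{-\mathrm ii\omega}K_m(\omega-\theta)\,d\omega.$$

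The measure $\|\widehat A\|^2d\omega/2\pi$ is at most $\nu\sigma$. By the Cauchy–Schwarz inequality, the integral of $\|\widehat A\|$ over an arc of length $2/N$ is at most $C\sqrt{q_m/N}$. Summing over arcs with (6) bounds the coefficient by $Cm\sqrt{q_m/N}$.

Thus the real or imaginary part of any coordinate of $D_m(\theta)$ is a Gaussian variable plus an independent sum $\sum_i\langle a_i,\varepsilon_i\rangle$, with $\max_i\|a_i\|\le Cm\sqrt{q_m/N}$. Its variance is at most $Cq_m$, by (7) applied to $\mathbf Y$. Its fourth moment is at most $C$ times its squared variance.

Let $\Theta$ consist of $8N$ equally spaced frequencies. Bernstein's inequality $\sup\|D_m'\|\le NW_m$ implies

$$W_m\le2\max_{\theta\in\Theta}\|D_m(\theta)\|. \tag{9}$$

By Parseval's identity, $\sum_{\theta\in\Theta}\mathbb E\|D_m(\theta)\|^2=8\nu\sigma(\mathbb T)$. Hence

$$\mathbb EW_m^4\le Cq_m\sum_{\theta\in\Theta}\mathbb E\|D_m(\theta)\|^2\le Cq_m.$$

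For $m\ge l$, the variable $W_m$ is at most an average of shifted copies of $W_l$. Therefore $\mathbb E\sup_{m\ge l}W_m^2\le C\sqrt{q_l}$, which proves almost sure convergence.

We have $\sum_i\|a_i\|^4\le Cm^2q_m^2/N$. The Fuk–Nagaev inequality and (9) give

$$\mathbb P(W_m>x\sqrt{mq_m})\le Cx^{-4}+C2^me^{-cx^2m},$$

which proves the second assertion.

Finally, choose $\theta$ so that the arc of radius $2^{-m}$ around it has $\sigma$-mass at least $q_m/2$. By (6), $\mathbb E\|D_m(\theta)\|^2\ge cq_m$. The real or imaginary part of some coordinate then has variance at least $cq_m$. The Berry–Esseen bound for this variable is at most $CmN^{-1/2}$, and (8) follows. □

Inequality (8) concerns one sample size. Since $q_m$ may remain almost constant for arbitrarily long, a union bound over $m$ does not suffice for Theorem 1(c). The next lemma controls all sample sizes together. Its comparison of dyadic averages with the random spectral measure of shrinking arcs follows an idea of Gaposhkin (1977).

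**Lemma 10** *If $\nu\ge2$, or if $\nu=1$ and (4) holds, then $\log(2+1/s_m)=O(q_m^{-1/3})$ almost surely.*

**Proof:** Suppose first that $\nu\ge2$. Fix a large $j$, and put $\delta=2^{-j^3}$ and $L=\delta^{-3}$. We shall prove

$$\mathbb P\big(s_m\le1/(2L)\text{ for some }m<l_j\big)\le Cj^{-2}. \tag{10}$$

Since $q_{l_j-1}>2^{-j}$, there are a frequency $\omega$ and a coordinate $u$, both deterministic, such that the arcs $I_l=\{\theta:|\theta-\omega|\le2^{-l}\}$ satisfy

$$\sigma_u(I_l)>2^{-j}/d\qquad\text{for all }l<l_j. \tag{11}$$

Define

$$V_l=2^{-l}\sum_{t=1}^{2^l}\cos(t\omega)\big(Y_u^{(t,1)},Y_u^{(t,2)}\big)\in\mathbb R^2,$$

so that $\|V_l\|\le W_l$. Let $V_l'$ be the same vector after all innovations have been replaced by independent standard Gaussian vectors.

*Step 1: comparison with Brownian motion.* After the replacement, the two series in $V_l'$ are independent Gaussian processes with spectral measure $\sigma_u$. Write the pair as $\int e^{\mathrm it\theta}Z(d\theta)$. Then

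$$V_l'=\int\tfrac12\big[K_l(\theta-\omega)+K_l(\theta+\omega)\big]Z(d\theta).$$

The sets $J_l=I_l\cup(-I_l)$ are symmetric and decreasing. Hence $B_l=Z(J_l)$ is real, and its two independent components have covariance function $\min\{\sigma_u(J_l),\sigma_u(J_{l'})\}$. In other words, $(B_l)$ has the law of a planar Brownian motion sampled at the times $\sigma_u(J_l)$.

Let $\Delta$ be the distance between $\omega$ and $-\omega$. Set $\kappa_l=1$ if $2^{-l}\ge\Delta$, and $\kappa_l=2$ otherwise. We claim that

$$\sum_{l\ge1}\mathbb E\|\kappa_lV_l'-B_l\|^2\le C. \tag{12}$$

By (6), the sum $\sum_l|K_l(\theta)-\mathbf 1\{|\theta|\le2^{-l}\}|^2$ is bounded uniformly in $\theta$. It remains to compare $\frac{\kappa_l}2(\mathbf 1_{I_l}+\mathbf 1_{-I_l})$ with $\mathbf 1_{J_l}$. Fix $\theta$, and let $x\le y$ be its distances to the two points $\pm\omega$. Then $y-x\le\Delta\le2y$. The two functions differ at $\theta$ only if

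$$\max\{x,\Delta\}\le2^{-l}<y\qquad\text{or}\qquad y\le2^{-l}<\Delta.$$

In either case $y/2\le2^{-l}<2y$, which holds for at most two values of $l$. The difference is at most one. Integrating against $\sigma_u$ proves (12).

*Step 2: choice of scales.* Some residue class modulo $L$ contributes at most $C/L$ to (12). Let $\Lambda$ be the set of $l\in[L,l_j)$ in that class. This set is deterministic, and

$$\mathbb P\Big(\max_{l\in\Lambda}\|\kappa_lV_l'-B_l\|>\delta\Big)\le\frac C{L\delta^2}=C\delta. \tag{13}$$

If $m<l_j$ and $s_m\le1/(2L)$, then $m\ge2L$. The interval $[m/2,m]$ therefore contains some $l\in\Lambda$, and $\|V_l\|\le s_m\le\delta$. So the event in (10) is empty if $\Lambda$ is empty, and otherwise it implies $\min_{l\in\Lambda}\|V_l\|\le\delta$.

*Step 3: replacement of the innovations.* Write $V_l$ as its Gaussian part plus $\sum_iM_{l,i}\varepsilon_i$. The variance of $V_l$ is bounded, so $\sum_i\|M_{l,i}\|^2\le C$. The Cauchy–Schwarz inequality gives $\max_i\|M_{l,i}\|\le C2^{-l/2}$. By Minkowski's inequality,

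$$\sum_i\Big(\sum_{l\in\Lambda}\|M_{l,i}\|\Big)^3\le\Big(\sum_{l\ge L}C2^{-l/6}\Big)^3\le C2^{-L/2}.$$

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that vanishes on the unit disc and equals one outside the disc of radius two. Let $\Psi(z)=\prod_{l\in\Lambda}\chi(z_l/\delta)$. Its third derivative in a direction $(h_l)$ is at most $C\delta^{-3}(\sum_l\|h_l\|)^3$, whatever the size of $\Lambda$.

Following Lindeberg's method, replace the innovations by Gaussian vectors one at a time. In each Taylor expansion, the terms of order at most two have equal expectations. Summing the remainders, and passing to the limit by $L^2$ convergence of the series, gives $|\mathbb E\Psi(V)-\mathbb E\Psi(V')|\le C\delta^{-3}2^{-L/2}$. Consequently,

$$\mathbb P\Big(\min_{\Lambda}\|V_l\|\le\delta\Big)\le\mathbb P\Big(\min_{\Lambda}\|V_l'\|\le2\delta\Big)+CL2^{-L/2}\le\mathbb P\Big(\min_{\Lambda}\|B_l\|\le5\delta\Big)+C\delta,$$

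where the last inequality uses (13).

*Step 4: the hitting probability.* Let $\beta$ be a planar Brownian motion started at zero, and put $t_0=2^{-j}/(2d)$. By (11), the relevant sampling times lie in $[t_0,\sigma(\mathbb T)]$. We have

$$\mathbb P(\|\beta(t_0)\|<2^{-j})\le d2^{-j},\qquad \mathbb P\Big(\sup_{t\le\sigma(\mathbb T)}\|\beta(t)\|\ge2^j\Big)\le C4^{-j}.$$

From a radius in $[2^{-j},2^j]$, the probability of reaching $5\delta$ before $2^j$ is at most

$$\frac{\log4^j}{\log(2^j/(5\delta))}\le\frac2{j^2}.$$

This proves (10). By the Borel–Cantelli lemma, almost surely $s_m>8^{-j^3}/2$ for all large $j$ and all $m<l_j$. Given a large $m$, choose $j$ with $2^{-j}<q_m\le2^{1-j}$. Then $m<l_j$, and $\log(2+1/s_m)=O(j^3)=O(q_m^{-1/3})$.

*The case $\nu=1$.* Keep $\omega$ and $u$. Let $V_l\in\mathbb C=\mathbb R^2$ be the $u$th coordinate of $D_l(\omega)$, and let $Z$ be the random spectral measure of the single Gaussian series obtained by the replacement. Take $B_l=Z(I_l)$ and $\kappa_l=1$. Then (12) follows directly from (6).

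Keep in $\Lambda$ only those $l$ for which $I_l$ contains neither $0$ nor $\pi$. These arcs lie in one open half circle, so $\mathbb EB_lB_{l'}=0$ and $\mathbb EB_l\overline{B_{l'}}=\sigma_u(I_l\cap I_{l'})$. Thus $(B_l)$ is a planar Brownian motion sampled at the times $\sigma_u(I_l)/2\ge t_0$. Steps 2–4 prove (10) with $m$ restricted to those values for which $I_{\lceil m/2\rceil}$ avoids $0$ and $\pi$.

For any other large $m<l_j$, that arc is contained in $\{|\sin\theta|\le2^{1-m/2}\}$. Conditions (4) and (11) give $2^{-j}\le C(\log m)^{-3}$. Since $s_m\ge1/m$, we obtain $\log(2+1/s_m)\le C2^{j/3}$. Choosing $j$ as before completes the proof. □

**Proof of Theorem 1:** Lemma 9 gives $s_m\to0$ almost surely and $m^2W_m=O_P(m^{5/2}\sqrt{q_m})$. This proves (a).

Lemma 8 and (8) show that $\mathbb P(W_m=0)\to0$ and $e_m/W_m=O_P(1)$. When $W_m>0$, the inequality $s_m\ge W_m$ gives

$$W_m/\widehat\lambda_n\le\max\{m^{-2},\,W_m\log(2+1/W_m)\}.$$

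The right side tends to zero, which proves (b).

By Chebyshev's inequality, (8) and the Borel–Cantelli lemma, eventually almost surely

$$e_m\le m^{3/4}\sqrt{q_m}\qquad\text{and}\qquad W_m\ge m^{-9/8}\sqrt{q_m}.$$

Hence $e_m/(m^2W_m)\to0$. Under either assumption in (c), Lemmas 8 and 10 also give

$$e_m\log(2+1/s_m)=O\big(q_m^{1/6}\log(1/q_m)\big)\to0\quad\text{almost surely}.$$

These two limits prove (c). □

**Proof of Theorem 2:** We follow the comparison made by Leonardi et al. (2021), now with a random penalty. Every marginal of $\widehat G_n$ is within $e_m$ of the corresponding marginal of $G$. Thus $|\ell(U,\widehat G_n)-\ell(U,G)|\le(d+1)e_m$ for all $U$. Choose $\alpha>0$ with $\ell(U,G)\ge\alpha$ whenever $U\not\subseteq U^*$. Then

$$\mathrm{PL}(U)-\mathrm{PL}(U^*)\ge\begin{cases}\widehat\lambda_n/d^2-2(d+1)e_m,&U\subsetneq U^*,\\ \alpha-\widehat\lambda_n-2(d+1)e_m,&U\not\subseteq U^*.\end{cases}$$

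Both bounds are positive once $\widehat\lambda_n$ and $e_m/\widehat\lambda_n$ are small enough. Theorem 1 finishes the proof. □

**Proof of Corollary 4:** If $G_{F_i}\to G_F$ uniformly, then $F_i\to F$ weakly. To see this, divide the characteristic functions by the Gaussian factor and then apply the tangent in each coordinate.

List the closed sets in the hypothesis as $\mathcal C_1,\mathcal C_2,\dots$. Select the first one for which

$$\inf_{F'\in\mathcal C_i}\ \sup_{\mathbf x}|\widehat G_n(\mathbf x)-G_{F'}(\mathbf x)|\le\widehat\lambda_n,$$

and report the value of $\psi$ on it. Report an arbitrary value if there is none. Let $i^*$ be the first index with $F\in\mathcal C_{i^*}$. For each $i<i^*$, the function $G_F$ is at positive uniform distance from $\{G_{F'}:F'\in\mathcal C_i\}$. So $i^*$ is selected whenever $e_m\le\widehat\lambda_n$ and $\widehat\lambda_n$ is small enough, and Theorem 1 applies.

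The nonsingular Gaussian laws with a given graph form the union over $i$ of the relatively closed sets on which $(\Sigma^{-1})_{uv}=0$ for nonedges and $|(\Sigma^{-1})_{uv}|\ge1/i$ for edges. □

**Proof of Theorem 5:** We take $d=2$. For larger $d$, append independent Gaussian white noises.

Fix numbers $0<\rho_1<\rho_2<\dots<1$, to be specified below. Let $v_i\ge0$ satisfy $\sum_iv_i\le1$. Let $\eta,\eta'$ be standard Gaussian white noises, and let $\zeta^i$ be a centered Gaussian process with covariances $\rho_i^{|h|}$, all independent. Put

$$S_t=\mu_0+\eta_t+\sum_i\sqrt{v_i}\,\zeta_t^i,\qquad \mathbf X^{(t)}=(S_t+\sqrt2\,\eta_t',\ S_t-\sqrt2\,\eta_t').$$

This process belongs to $\mathcal G$. The covariance of its two coordinates is $\sum_iv_i-1$. So they are independent, and the graph has no edge between them, exactly when $\sum_iv_i=1$.

If the mean is known, let $\mu_0=0$. Otherwise draw one standard normal $\mu_0$, common to all records. Let $P_v$ be the resulting law of the records. Consistency for every fixed $\mu_0$, in either sense, implies consistency in the same sense under $P_v$.

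Let $Q_{n,w}$ be the law of the first $n$ observations when, in each record, $\sum_{i\ge n}\sqrt{v_i}\zeta_t^i$ is replaced by an independent $N(0,w)$ variable that is constant in time. This law depends on $v$ only through $v_1,\dots,v_{n-1}$. Set

$$w_n=\sum_{i\ge n}v_i,\qquad b_n=1-\sum_{i<n}v_i.$$

Then $w_n\le b_n$, with equality exactly in the independent case.

Under $P_v$ and $Q_{n,w_n}$, the $kn$ values of $S$ are centered Gaussian vectors. Their covariance matrices dominate the identity, have entries bounded by $3$, and differ entrywise by at most $1-\rho_n^n$. On this compact set of matrices, the Gaussian law is uniformly continuous in total variation. We may therefore fix the $\rho_n$ so that, for every $v$, every $n$ and every event $E$ determined by the first $n$ observations,

$$|P_v(E)-Q_{n,w_n}(E)|\le2^{-n}/10. \tag{14}$$

Given an estimator, let $R_n$ be the event that it declares the two coordinates dependent at time $n$.

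*(a)* Here there is one record with unknown mean. Suppose that the estimator is consistent in probability. We choose $n_1<n_2<\dots$, set $v_{n_j}=2^{-j}$, and set all other $v_i$ to zero.

Once $n_1,\dots,n_{j-1}$ are chosen, provisionally set all later $v_i$ to zero. For $n>n_{j-1}$, the laws $Q_{n,2^{1-j}}$ are then the marginals of a single mixture, over the mean, of processes in $\mathcal G$ with dependent coordinates. By dominated convergence, we can choose $n_j$ with $Q_{n_j,2^{1-j}}(R_{n_j})\ge1-1/j$.

The final sequence has $\sum_iv_i=1$ and $w_{n_j}=2^{1-j}$. By (14), $P_v(R_{n_j})\to1$, although the coordinates are independent. This is a contradiction.

*(b)* Under $Q_{n,w}$, consider the vector of constant levels of the records, including $\mu_0$. With one record and known mean, it is $N(0,w)$. With two records and unknown mean, it is centered Gaussian with eigenvalues $w$ and $2+w$ and fixed eigenvectors. Comparing the densities of these vectors gives, in both cases,

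$$Q_{n,w}(E)\le\sqrt{2b/w}\;Q_{n,b}(E)\qquad\text{for }0<w\le b\le1. \tag{15}$$

We construct $v$ in stages, spending variance in proportion to the probability of a false declaration of dependence. This device is reminiscent of constructions of random recursively enumerable reals; see Kučera and Slaman (2001).

The first stage starts at time $1$. In a stage that starts at time $a$, let $R_{a,n}$ be the event that $n$ is the first index, from $a$ onwards, for which $R_n$ occurs. For $n=a,a+1,\dots$, compute

$$g_n=Q_{n,b_n}(R_{a,n}).$$

This uses only $v_1,\dots,v_{n-1}$. Then proceed as follows.

1. If $g_a+\dots+g_n<1/10$, set $v_n=5b_ag_n$ and continue the stage.
2. Otherwise set $v_n=b_n/2$ and start a new stage at $n+1$.

The first rule spends at most $b_a/2$ within a stage. Hence every $b_n$ is positive and $\sum_iv_i\le1$.

Suppose that every stage ends. Each stage at least halves $b_n$, so $\sum_iv_i=1$ and $w_n=b_n$. The coordinates are independent. The events $R_{a,n}$ in one stage are disjoint. By (14), the probability of an error during the stage that starts at $a$ is at least $1/10-2^{1-a}/10$. The reverse Fatou lemma gives $P_v(R_n\text{ infinitely often})\ge1/10$, so the estimator is not strongly consistent.

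Suppose instead that the stage starting at $a$ never ends. Then $\sum_iv_i\le1-b_a/2$, and the coordinates are dependent. For $n\ge a$, put $T_n=\sum_{i\ge n}g_i\le1/10$, so that $w_n=5b_aT_n$. If $g_n>0$, then (15) and $b_n\le b_a$ give

$$Q_{n,w_n}(R_{a,n})\le\sqrt{\frac25}\,\frac{g_n}{\sqrt{T_n}}\le2\sqrt{\frac25}\,\big(\sqrt{T_n}-\sqrt{T_{n+1}}\big).$$

If $g_n=0$, the left side is zero, because nonsingular Gaussian laws have the same null sets. Summing over $n$ and using (14), we obtain

$$P_v\Big(\bigcup_{n\ge a}R_n\Big)\le2\sqrt{\frac25\cdot\frac1{10}}+\frac1{10}=\frac12.$$

With probability at least $1/2$, the estimator is wrong at every time from $a$ onwards. Again it is not strongly consistent. □

**Proof of Corollary 6:** Among centered normal laws, the hypothesis is closed and its complement is a countable union of closed sets. Corollary 4 gives the first assertion. For the second, apply a supposed strongly consistent test to $S_t=(X_1^{(t)}+X_2^{(t)})/2$ in the preceding proof, with $\mu_0=0$. Since $\operatorname{Var}S_t=1+\sum_iv_i$, the test would decide eventually almost surely whether $\sum_iv_i=1$. Part (b) of that proof rules this out. □

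**Proof of Proposition 7:** Suppose that a consistent estimator exists. We choose $p_j\in(0,1)$ and increasing integers $n_j\ge2$ recursively, starting from $p_1=1/2$.

Let $H^j$ be independent stationary chains on $\{0,1\}$. At each step, $H^j$ is redrawn from the Bernoulli$(p_j)$ law with probability $1/n_j$, and otherwise keeps its value. Given the chains, draw pairs of signs independently over time, with uniform marginals and correlation

$$c_t=\sum_{j\ge1}2^{-j}(p_j-H_t^j).$$

Call the resulting law $P$. Since $\mathbb Ec_t=0$, the two coordinates at a fixed time are independent. The $\beta$-mixing coefficient at lag $h$ is at most the sum of those of the chains, hence at most $\sum_j2p_j(1-1/n_j)^h$. This tends to zero when $\sum_jp_j<\infty$.

Let $P_j$ be the law obtained with correlation

$$\sum_{i<j}2^{-i}(p_i-H_t^i)+2^{-j}p_j.$$

It is centered and $\beta$-mixing, its coordinates are dependent, and it does not involve $n_j$. Choose $n_j$ so that, under $P_j$, the estimator declares dependence at time $n_j$ with probability at least $1-1/j$. Then put $p_{j+1}=p_j/n_j$, which makes $\sum_jp_j$ finite.

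The chain $H^j$ vanishes throughout $[1,n_j]$ with probability at least $1-2p_j$. The terms of $c_t$ with index greater than $j$ have total expected absolute value at most $p_{j+1}$. Under $P$ and $P_j$, the $k$ records of length $n_j$ can therefore be coupled to agree except with probability $k(2p_j+n_jp_{j+1})=3kp_j$. Thus the error probability under $P$ tends to one along $(n_j)$, a contradiction. □

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *The Annals of Statistics*, 1:862–871.

Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *The Annals of Statistics*, 17:1767–1783.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *The Annals of Statistics*, 22:106–117.

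Gallagher, P. X. (1967). The large sieve. *Mathematika*, 14:14–20.

Gaposhkin, V. F. (1977). Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields. *Theory of Probability and its Applications*, 22:286–310.

Hall, P., Jing, B.-Y., and Lahiri, S. N. (1998). On the sampling window method for long-range dependent data. *Statistica Sinica*, 8:1189–1204.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *The Annals of Statistics*, 24:992–1024.

Hurst, H. E. (1951). Long-term storage capacity of reservoirs. *Transactions of the American Society of Civil Engineers*, 116:770–799.

Krengel, U. (1978). On the speed of convergence in the ergodic theorem. *Monatshefte für Mathematik*, 86:3–6.

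Krengel, U. (1985). *Ergodic Theorems*. De Gruyter, Berlin.

Kučera, A. and Slaman, T. A. (2001). Randomness and recursive enumerability. *SIAM Journal on Computing*, 31:199–211.

Leonardi, F., Lopez-Rosenfeld, M., Rodriguez, D., Severino, M. T. F., and Sued, M. (2021). Independent block identification in multivariate time series. *Journal of Time Series Analysis*, 42:19–33.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. *Memoirs of the Faculty of Science, Kyushu University, Series A*, 4:45–106.

Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *The Annals of Probability*, 7:745–789.

Nobel, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli*, 12:251–269.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32:261–358.

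Ryabko, D. (2010). Discrimination between B-processes is impossible. *Journal of Theoretical Probability*, 23:565–575.

Ryabko, D. (2017). Independence clustering (without a matrix). arXiv:1703.06700.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

Yao, S. and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Zhai, P. S., Kolar, M., and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

Zhai, P. S., Zhong, P.-S., and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.
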